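# EMPIRICAL LIKELIHOOD REGIONS AS CREDIBLE SETS FOR CONCAVE SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of sample average approximation can be assessed by an empirical likelihood region for the optimal solution and value, or by re-solving the problem under Dirichlet$(1,\dots,1)$ weights. We ask how much posterior probability the second method gives to the region built by the first. Consider any data set and any concave maximization problem in $p$ variables whose weighted versions have solutions. We prove that the posterior moment generating function of the empirical likelihood statistic is at most $7^{p+1}$ times that of $\chi^2_{4p+2}$. No smoothness, uniqueness or boundedness is needed, and the sample size does not enter. The number $4p+2$ cannot be lowered below $4p-2$, even with another constant depending on $p$. The worst-case degrees of freedom are therefore about four times the $p+1$ of Wilks' Theorem. The radius $14(p+1)+4\log(1/\beta)$ always gives posterior probability at least $1-\beta$, whereas the usual radius can give probability near zero when $p$ is large.

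## 1 INTRODUCTION

Consider the stochastic program

$$\max_{\theta\in\Theta}E[h(X;\theta)], \tag{1}$$

where $\Theta\subset\mathbb R^p$ is convex, $h$ is concave in $\theta$, and the law of $X$ is known only through data $X_1,\dots,X_n$. Sample average approximation (SAA) solves

$$Z(w)=\max_{\theta\in\Theta}\sum_{i=1}^n w_ih(X_i;\theta) \tag{2}$$

at the uniform weights. Lam and Zhou (2015) quantify its error by varying $w$ in two ways. Their empirical likelihood (EL) method lets $w$ range over the ball $-2\sum_i\log(nw_i)\le r$, where $r$ is a $\chi^2_{p+1}$ quantile. Their Dirichlet method draws $w$ at random. In the noninformative limit the draw is uniform on the simplex, as in Rubin (1981).

We ask whether the output of the first method is a credible set for the second, on the data at hand. The weights themselves are far apart: a Dirichlet draw has $-2\sum_i\log(nw_i)\approx1.15\,n$, while $r$ does not grow with $n$. The question is whether the solution and value produced by such a draw are also produced, exactly, by weights in a ball whose radius depends only on $p$ and the credibility level.

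Earlier work is of two kinds. The first is asymptotic. For a fixed regular problem, Dirichlet weighting and EL agree to first order (see Newton and Raftery 1994, Owen 2001, and, for a comparison in the case of means, Choudhuri 1998). The frequentist calibration of EL for optimal values is studied by Lam and Zhou (2017), Duchi, Glynn, and Namkoong (2021), and Namkoong (2026).

The second kind holds in finite samples but treats particular functionals. Dirichlet tail bounds with the EL exponent are known for a scalar mean (Belomestny et al. 2023, Perrault 2025). Baudry et al. (2021) obtain one for conditional value-at-risk (CVaR), with a prefactor that grows with $n$. For multinomial sampling, Agrawal (2020) bounds the moment generating function of the likelihood ratio statistic by that of a chi-square with twice the Wilks degrees of freedom. To our knowledge, no published bound covers general concave programs, whose solutions can depend nonlinearly on all $n$ weights.

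We prove such a bound and determine its degrees of freedom to within two: they lie between $4p-2$ and $4p+2$. The factor four has two sources. A small Dirichlet weight has a heavier tail on the likelihood scale than the Gaussian approximation predicts. In addition, each coordinate of the solution can single out one observation, namely the one that supplies the curvature there.

The proof compares Dirichlet$(1,\dots,1)$ with Dirichlet$(s,\dots,s)$ for $s<1$, in the spirit of the thinning argument of Clarkson and Shor (1989). It uses a density formula for M-estimators of the type in Skovgaard (1990). Its main estimate extends to $s<1$ the approximation of polytope volumes through the analytic center, due to Barvinok and Rudelson (2022). All guarantees below concern posterior probability, not frequentist coverage.

Section 2 states and proves the upper bound, and Section 3 gives lower bounds. Section 4 compares Dirichlet weights with other resampling schemes. Section 5 treats the optimality gap and CVaR.

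## 2 POSTERIOR CONTENT OF THE EMPIRICAL LIKELIHOOD REGION

### 2.1 Statistical Guarantees

The data are fixed throughout, and we write $h_i(\theta)=h(X_i;\theta)$. Let $\mathcal S$ be the set of probability vectors in $\mathbb R^n$ with positive entries, and let $\Pi$ be the uniform distribution on $\mathcal S$.

**Assumption 1** The set $\Theta\subset\mathbb R^p$ is nonempty and convex, each $h_i:\Theta\to\mathbb R$ is concave, and the maximum in (2) is attained for every $w\in\mathcal S$.

With $\phi(x)=x-1-\log x\ge0$, put

$$D(w)=-2\sum_i\log(nw_i)=2\sum_i\phi(nw_i).$$

The profile likelihood of a solution and a value is

$$\mathscr R(\theta,z)=\sup\Big\{\prod_i nw_i:\ w\in\mathcal S,\ \sum_iw_ih_i(\theta)=Z(w)=z\Big\},$$

with $\sup\emptyset=0$. For differentiable unconstrained problems this is equation (6) of Lam and Zhou (2015). The EL region is $\mathscr C_r=\{(\theta,z):-2\log\mathscr R(\theta,z)\le r\}$. Its projection on the $z$ axis is the EL interval $[\underline Z_r,\overline Z_r]$, whose endpoints are the minimum and maximum of $Z$ over $\{D\le r\}$.

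Let $\theta(w)$ solve (2). Our object is the EL statistic evaluated at a posterior draw,

$$W(w)=-2\log\mathscr R(\theta(w),Z(w)).$$

The choice of $\theta(w)$ is immaterial. Indeed, $Z$ extends to a finite, convex, homogeneous function on $(0,\infty)^n$, and $(h_i(\theta(w)))_i$ is a subgradient at $w$. At the points where $Z$ is differentiable, which have probability one,

$$W(w)=\min\{D(w'):\ w'\in\mathcal S,\ \langle w',\nabla Z(w)\rangle=Z(w')=Z(w)\}. \tag{3}$$

**Theorem 1** Under Assumption 1, for every $n$ and every $0\le t<1/2$,

$$E_\Pi\big[e^{tW}\big]\le 7^{p+1}(1-2t)^{-(2p+1)}.$$

The last factor is the moment generating function of $\chi^2_{4p+2}$. Markov's inequality, with $t=1/4$ and with $1-2t=(4p+2)/r$, gives the following.

**Corollary 1** Under Assumption 1, if $r\ge14(p+1)+4\log(1/\beta)$, then $\mathscr C_r$ and $[\underline Z_r,\overline Z_r]$ have posterior probability at least $1-\beta$. Moreover, for $r\ge4p+2$,

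$$\Pi(W\ge r)\le7^{p+1}\Big(\frac{er}{4p+2}\Big)^{2p+1}e^{-r/2}. \tag{4}$$

The rest of this section proves Theorem 1. We set $s=1-2t\in(0,1]$, so that $e^{tW}=\mathscr R^{s-1}$.

### 2.2 Comparing Dirichlet Densities on a Slice

Let $\rho_s(w)\propto\prod_iw_i^{s-1}$ be the Dirichlet$(s,\dots,s)$ density with respect to $dw=dw_1\cdots dw_{n-1}$, and let $E_s$ be its expectation. For a smooth map $\Phi$ of full rank on its zero set, $\delta(\Phi(w))dw$ denotes the coarea measure on that set, that is, surface measure divided by the Jacobian of $\Phi$. It obeys the usual rules for changes of variables.

For $\ell\in(0,\infty)^n$, let $T_\ell w=(\ell_iw_i/\sum_j\ell_jw_j)_i$. This map is a translation in the coordinates $\log(w_i/w_n)$, so it preserves the measure $\mu(dw)=dw/\prod_iw_i$.

Call a $d\times n$ matrix $V$ with columns $v_i$ *admissible* if it has rank $d$ and $Vw=0$ for some $w\in\mathcal S$. For such $V$, put

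$$R(V)=\max\Big\{\prod_inw_i:\ w\in\mathcal S,\ Vw=0\Big\}.$$

By Lagrange multipliers, the maximizer is $w_i=1/(n\ell_i)$ with $\ell_i=1+\lambda^Tv_i>0$. Thus $R(V)=\prod_i\ell_i^{-1}$, and the matrix $\tilde V$ with columns $v_i/\ell_i$ is admissible and has columns summing to zero.

If $w'=T_\ell w$, then $\tilde Vw'=Vw/(1+\lambda^TVw)$. On the slice $Vw=0$ the denominator is one and $w_i'=\ell_iw_i$. Invariance of $\mu$ therefore gives, for any $G\ge0$,

$$\int G(w)\rho_s(w)\,\delta(Vw)dw=R(V)^s\int G(w'/\ell)\rho_s(w')\,\delta(\tilde Vw')dw', \tag{5}$$

where $w'/\ell$ is taken coordinatewise.

**Lemma 1** Suppose the columns of $V$ affinely span $\mathbb R^d$, and let $f_s(x)=\int\rho_s(w)\delta(Vw-x)dw$ be the density of $Vw$. Then $f_1(x)\le(7/s)^df_s(x)$ for every $x\in\mathbb R^d$ and $0<s\le1$.

*Proof.* Translating the columns, we may take $x=0$. If the slice is empty there is nothing to prove. Otherwise $V$ is admissible. By (5) and $R(V)^s\ge R(V)$, it suffices to treat $\tilde V$. A linear change of coordinates in $\mathbb R^d$ multiplies $f_1(0)$ and $f_s(0)$ by the same factor. We may therefore assume

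$$\sum_iv_i=0,\qquad\sum_iv_iv_i^T=I.$$

*Upper bound on $f_1(0)$.* We use Theorem 1.1 of Livshyts, Paouris, and Pivovarov (2016): if a random vector in $\mathbb R^n$ has independent coordinates with densities at most one, then its orthogonal projection on a subspace of dimension $d<n$ has density at most $2^{d/2}$ almost everywhere.

A vector of independent standard exponentials can be written $Gw$, with $G\sim\text{Gamma}(n)$ independent of $w\sim\Pi$. The density of $V(Gw)$ is $x\mapsto E[G^{-d}f_1(x/G)]$. This function is lower semicontinuous by Fatou's lemma, so the bound holds at $x=0$. Since $E[G^{-d}]\ge n^{-d}$,

$$f_1(0)\le2^{d/2}n^d. \tag{6}$$

*Lower bound on $f_s(0)$.* Every $w\in\mathcal S$ has a unique representation

$$w_i=y_i\,e^{\lambda^Tv_i-K},\qquad y\in\mathcal S,\quad Vy=0,\quad\lambda\in\mathbb R^d,$$

where $K$ is the normalizing constant. Indeed, $\lambda$ is the minimizer of the strictly convex, coercive function $\lambda\mapsto\sum_iw_ie^{-\lambda^Tv_i}$.

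For fixed $y$, the derivative of $Vw$ in $\lambda$ at $\lambda=0$ is $\Sigma(y)=\sum_iy_iv_iv_i^T$. Shifting $\lambda$ amounts to applying a map $T_\ell$, which preserves $\mu$. Hence

$$\mu(dw)=\det\Sigma(y)\ \delta(Vy)\mu(dy)\,d\lambda .$$

Put $\xi(w)=\sum_iv_i\log w_i$. Our normalization gives

$$\xi(w)=\xi(y)+\lambda,\qquad\prod_iw_i^s=e^{-snK}\prod_iy_i^s,\qquad K=\sum_iy_i\log(y_i/w_i).$$

For any probability density $g$ on $\mathbb R^d$, integrating first over $\lambda$ now yields

$$f_s(0)=E_s\Big[\frac{g(\xi(w))\,e^{snK}}{\det\Sigma(y)}\Big]. \tag{7}$$

Let $b_i=|v_i|^2/s$, so that $s\sum_ib_i=d$. Apply $u\le e^{u-1}$ to the eigenvalues of $n\Sigma(y)$, and then use Gibbs' inequality $\sum_iy_ib_i\le K+\log\sum_iw_ie^{b_i}$. This gives

$$\det\Sigma(y)\le(en)^{-d}\exp\Big(sn\sum_iy_ib_i\Big)\le(en)^{-d}e^{snK}\Big(\sum_iw_ie^{b_i}\Big)^{sn}.$$

We insert this in (7) and substitute $w'=T_\ell w$ with $\ell_i=e^{b_i}$. Since

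$$\prod_i(w_i')^s=e^d\Big(\sum_iw_ie^{b_i}\Big)^{-sn}\prod_iw_i^s,\qquad \xi(w')=\xi(w)+Vb,$$

we obtain $f_s(0)\ge n^dE_s[g(\xi-Vb)]$. Taking $g$ to be the density of $\xi-Vb$ gives $f_s(0)\ge n^d\int g^2$.

Under $E_s$, $\xi$ has the law of $\sum_iv_i\log Y_i$ with independent $Y_i\sim\text{Gamma}(s)$. By the product formula for the gamma function and $s+j\ge s(1+j)$,

$$\big|E\,e^{\mathrm iu\log Y_1}\big|^2=\prod_{j\ge0}\Big(1+\frac{u^2}{(s+j)^2}\Big)^{-1}\ge e^{-cu^2},\qquad c=\frac{\pi^2}{6s^2}.$$

Plancherel's identity and $\sum_iv_iv_i^T=I$ give

$$\int g^2\ge(2\pi)^{-d}\int e^{-c|u|^2}du=(4\pi c)^{-d/2}.$$

Together with (6), this shows $f_1(0)/f_s(0)\le(8\pi c)^{d/2}$. Finally, $8\pi^3/6<49$. ∎

The density of an optimal solution carries a polynomial weight on each slice, which the next lemma handles.

**Lemma 2** Let $V$ be admissible, and let $q$ be a homogeneous polynomial of degree $p$ with nonnegative coefficients. Put $J_s=\int q(w)\rho_s(w)\delta(Vw)dw$. Then, for $0<s\le1$,

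$$R(V)^{s-1}J_1\le s^{-p}(7/s)^dJ_s.$$

*Proof.* The polynomial $q(\cdot/\ell)$ also has nonnegative coefficients. By (5), it therefore suffices to prove $J_1\le s^{-p}(7/s)^dJ_s$ for every admissible $V$ and every monomial $q=w_{i_1}\cdots w_{i_p}=\prod_iw_i^{k_i}$.

Write $(s)_k=s(s+1)\cdots(s+k-1)$. Repeated integration gives

$$\prod_iw_i^{s+k_i-1}=\prod_i(s)_{k_i}\int\prod_i\Big(w_i-\sum_{j:\,i_j=i}\tau_j\Big)^{s-1}d\tau,$$

where the integral is over those $\tau\in\mathbb R_+^p$ for which all the bases are positive. We use this identity in $J_s$ and exchange the integrals. For fixed $\tau$, put $\sigma=1-\sum_j\tau_j$ and substitute $w=\sum_j\tau_je_{i_j}+\sigma y$ with $y\in\mathcal S$, where the $e_i$ are the unit vectors. The result is

$$J_s=\prod_i(s)_{k_i}\int_{\tau\ge0,\ \sigma>0}\sigma^{sn-1-d}\,f_s\Big(-\frac1\sigma\sum_j\tau_jv_{i_j}\Big)d\tau .$$

Now compare with $s=1$ factor by factor. We have $\prod_i(s)_{k_i}\ge s^p\prod_i(1)_{k_i}$ and $\sigma^{sn}\ge\sigma^n$, and Lemma 1 gives $f_s\ge(s/7)^df_1$. ∎

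### 2.3 Smooth Programs

Suppose that $\Theta=\mathbb R^p$ and that each $h_i$ is smooth and strongly concave. Write $H_i=-\nabla^2h_i$ and $d=p+1$. For $x=(\theta,z)$, let $V(x)$ have columns

$$v_i(x)=\big(\nabla h_i(\theta),\ h_i(\theta)-z\big).$$

Then $x(w)=(\theta(w),Z(w))$ is the unique solution of $V(x)w=0$. Suppose also, for now, that $V(x(w))$ has rank $d$ for almost every $w$.

At $x=x(w)$, the derivative of $V(x)w$ in $x$ is block diagonal, with blocks $-\sum_iw_iH_i(\theta)$ and $-1$. By the implicit function theorem and the coarea formula, $x(w)$ has, under $\rho_s$, the density

$$\pi_s(x)=\int\det\Big(\sum_iw_iH_i(\theta)\Big)\rho_s(w)\,\delta(V(x)w)dw$$

on the set where $V(x)$ is admissible. On that set, $\mathscr R(x)=R(V(x))$.

Each $H_i$ is a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant is thus a homogeneous polynomial of degree $p$ in $w$ with nonnegative coefficients. Lemma 2 gives

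$$E_\Pi[\mathscr R^{s-1}]=\int\mathscr R(x)^{s-1}\pi_1(x)\,dx\le s^{-p}(7/s)^{p+1}\int\pi_s(x)\,dx=7^{p+1}s^{-(2p+1)}.$$

### 2.4 General Concave Programs

First suppose $n\le p+1$. The case $n=1$ is trivial. Otherwise, let $w^0$ denote the uniform weights. Since $W\le D$,

$$E_\Pi[e^{tW}]\le E_\Pi\Big[\prod_i(nw_i)^{s-1}\Big]=\frac{\rho_1(w^0)}{\rho_s(w^0)}\le(7/s)^{n-1},$$

by Lemma 1 applied to $Vw=(w_1,\dots,w_{n-1})$. This implies the theorem, so from now on $n\ge p+2$.

The bound in Theorem 1 passes to pointwise limits of value functions. To see this, let $Z_m\to Z$ on $(0,\infty)^n$. By convexity, the convergence is locally uniform, and $\nabla Z_m(w)\to\nabla Z(w)$ wherever all these gradients exist (Rockafellar 1970, Theorems 10.8 and 24.5). Fix such a $w$. If $W_m(w)$ is bounded along a subsequence, the minimizers in (3) stay in a compact subset of $\mathcal S$, and their limit points are feasible in (3) for $Z$. Hence $W\le\liminf_mW_m$ almost surely, and Fatou's lemma applies.

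It remains to approximate a general program by those of Section 2.3, which we do in three steps.

1. Choose $\theta^1,\theta^2,\dots$ so that the vectors $(h_i(\theta^j))_i$ are dense in $\{(h_i(\theta))_i:\theta\in\Theta\}$. Replace $\Theta$ by the convex hull of the first $m$ points, and $h_i$ by the least concave majorant of its values there. The new value lies between $\max_{j\le m}\sum_iw_ih_i(\theta^j)$ and $Z(w)$, so it converges to $Z(w)$.

2. Each $h_i$ is now a minimum of finitely many affine functions, so it extends to a Lipschitz concave function on $\mathbb R^p$. Subtracting a large multiple of $\operatorname{dist}(\theta,\Theta)$ from every $h_i$ lets us take $\Theta=\mathbb R^p$ without changing $Z$. Next, convolve with a Gaussian kernel of width $\epsilon$ and subtract $\epsilon|\theta|^2$. The resulting functions are smooth and strongly concave, and their value function converges to $Z$ as $\epsilon\to0$.

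3. Add $a_i^T\theta+c_i$ to $h_i$, where the $(a_i,c_i)$ are independent standard Gaussian vectors. For fixed $w$, the pair $x(w)$ depends on the perturbation only through $\sum_iw_i(a_i,c_i)$. Given that sum, $(a_i,c_i)_{i\le p+1}$ has a density, because $n\ge p+2$. So the first $p+1$ columns of $V(x(w))$ are almost surely linearly independent. By Fubini's theorem, Lebesgue-almost every perturbation satisfies the rank condition for almost every $w$. Along such perturbations tending to zero, the value functions converge, by strong concavity.

This proves Theorem 1.

## 3 SHARPNESS OF THE GUARANTEES

Below, $\mathcal E_1,\mathcal E_2,\dots$ are independent standard exponentials.

### 3.1 The Degrees of Freedom

**Theorem 2** For each $p\ge1$ there is $c_p>0$ such that, for every $0\le t<1/2$,

$$\sup E_\Pi\big[e^{tW}\big]\ge c_p(1-2t)^{-(2p-1)},$$

where the supremum is over all $n$ and all programs in $p$ variables that satisfy Assumption 1.

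In the example, each of the first $p-1$ coordinates of the solution records one weight through its approximate position, and selects an observation through its exact position. The last coordinate records the total weight of the selected observations. The optimal value records one more weight.

*Proof.* Let $m=p-1$, and fix integers $n>2p$ and $N\ge1$. Define grid points

$$g_{a,i}=(a+i/n)/N,\qquad 0\le a<N,\quad1\le i\le n,$$

and convex functions

$$b_i(u)=\frac1N\sum_{a=0}^{N-1}(u-g_{a,i})^++\frac{u^2}{2N^2}.$$

Let $\psi_i:\mathbb R\to[0,1]$ be smooth and compactly supported, equal to one near each $g_{a,i}$, and equal to zero near all other grid points. On $\Theta=\mathbb R^m\times[-1,p]$, set

$$h_i(\theta)=\sum_{j\le m}\big[\theta_jI\{i=j\}-b_i(\theta_j)\big]+\eta\Big[\theta_p\sum_{j\le m}\psi_i(\theta_j)-\frac{\theta_p^2}2\Big]+N\,I\{i=p\}.$$

Consider the Hessian of the $\eta$ term plus the quadratic parts of the first sum. Its last diagonal entry is $-\eta$, and the corresponding Schur complement is $-N^{-2}I+O(\eta)$ uniformly on $\Theta$. For small $\eta\in(0,1]$, every $h_i$ is therefore strongly concave, and Assumption 1 holds.

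Put $S_i=w_1+\dots+w_i$, with $S_0=0$. For $j\le m$, write $Nw_j=a_j+U_j$ with $a_j$ an integer and $U_j\in[0,1)$. Define the label $L_j$ by $S_{L_j-1}\le U_j<S_{L_j}$. Let $A$ be the event that the labels are distinct and exceed $p$, and that $U_j\ge S_{L_j-1}+1/N$ for all $j$.

The subdifferential of $\sum_kw_kb_k$ at $g_{a,i}$ is

$$N^{-1}[a+S_{i-1},\ a+S_i]+N^{-2}g_{a,i}. \tag{8}$$

The $\psi_i$ are constant near the grid. The optimality conditions thus show that on $A$ the solution is

$$\theta_j=g_{a_j,L_j}\quad(j\le m),\qquad\theta_p=\sum_{j\le m}w_{L_j}.$$

Suppose $w'$ has the same solution and value as some $w\in A$. Then three things hold:

- By (8), $|w_j'-w_j|\le1/N$ for $j\le m$.
- By the condition in $\theta_p$, $\sum_jw'_{L_j}=\sum_jw_{L_j}$.
- Since the values agree, $|w_p'-w_p|\le C_p/N$. Here we use that all terms of $h_i$ except the last are bounded at the solution by a constant depending only on $p$.

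Take $C_p\ge1$. Since $\phi$ is nonnegative and convex,

$$\frac W2\ge I_A\cdot\Big[\sum_{j\le p}\ \inf_{u>0,\ |u-w_j|\le C_p/N}\phi(nu)+m\,\phi\Big(\frac nm\sum_{j\le m}w_{L_j}\Big)\Big], \tag{9}$$

where the last term is absent if $m=0$.

Let $N\to\infty$. By the Riemann–Lebesgue lemma, $(w,U_1,\dots,U_m)$ converges in law to $w$ together with $m$ uniforms independent of it and of each other. In the limit, the labels are independent draws from $w$, and $A$ requires only that they be distinct and exceed $p$. Given such labels, $w$ is Dirichlet with parameter two at the labels and one elsewhere.

Now let $n\to\infty$. The probability of $A$ tends to one, and the right side of (9) converges in law to

$$Q=\sum_{j\le p}\phi(\mathcal E_j)+m\,\phi(G/m),$$

where $G\sim\text{Gamma}(2m)$ is independent of the $\mathcal E_j$. By Fatou's lemma, the supremum in the theorem is at least $E[e^{(1-s)Q}]$, with $s=1-2t$. Direct integration gives

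$$E\,e^{(1-s)\phi(\mathcal E_1)}=e^{s-1}s^{-s}\Gamma(s),\qquad E\,e^{(1-s)m\phi(G/m)}=\Big(\frac me\Big)^{(1-s)m}\frac{\Gamma(m+sm)}{\Gamma(2m)}\,s^{-m-sm}.$$

On $0<s\le1$, these are at least constant multiples of $s^{-1}$ and $s^{-m}$. Since $p+m=2p-1$, the theorem follows. ∎

Theorems 1 and 2 leave open the exact degrees of freedom within $[4p-2,4p+2]$. We also make no claim that the constant 7 is optimal.

### 3.2 The Radius of the Interval

Theorem 2 concerns the joint region. The order of the radius in Corollary 1 is needed even for the interval.

**Theorem 3** For every $p\ge1$ and $n>p$ there is a smooth program satisfying Assumption 1 such that, for every $r>0$,

$$\lim_{n\to\infty}\Pi\big(Z(w)\in[\underline Z_r,\overline Z_r]\big)=P\Big(2\sum_{j\le p}\phi(\mathcal E_j)\le r\Big).$$

*Proof.* On $\mathbb R^p$, take $h_i=-e^{\theta_i}$ for $i\le p$, and $h_i=-\exp(-\sum_j\theta_j/(n-p))$ for $i>p$. Let $\bar w$ be $w$ with its last $n-p$ entries replaced by their average. The inequality of arithmetic and geometric means, whose equality case is attainable here, gives

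$$Z(w)=-e^{-D(\bar w)/(2n)}.$$

Since $D(\bar w)\le D(w)$, with equality when $w=\bar w$, the interval contains $Z(w)$ exactly when $D(\bar w)\le r$. Finally, $D(\bar w)=2\sum_{j\le p}\phi(nw_j)+O_P(1/n)$. ∎

We have $E\phi(\mathcal E_1)=\gamma=0.577\ldots$, which is Euler's constant. For fixed $\beta$, the $1-\beta$ quantile of $\chi^2_{p+1}$ is $p+O(\sqrt p)$. Since $2\gamma>1$, the limiting posterior content at that radius tends to zero as $p\to\infty$.

Also $P(\phi(\mathcal E_1)>x)\ge P(\mathcal E_1<e^{-x-1})\ge e^{-x}/4$. Hence any radius that guarantees content $1-\beta\ge1/2$ for all programs is at least a constant multiple of $p+\log(1/\beta)$.

The example also shows that concavity is needed. Take it with $n-1$ variables, and compose the $h_i$ with a continuous surjection $\mathbb R\to\mathbb R^{n-1}$. The resulting problem has one variable and satisfies $W=D(w)$, which is of order $n$.

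### 3.3 The Exponential Rate

The factor $e^{-r/2}$ in (4) is the correct rate at the upper endpoint of the interval, for every program. This follows from a standard tilting argument for a single linear functional.

**Proposition 1** Under Assumption 1, $\Pi(Z(w)\ge\overline Z_r)\ge e^{-r/2}/(8r+11)$ for every $r>0$.

*Proof.* Let $w^*$ attain $\overline Z_r$, and put $v_i=h_i(\theta(w^*))-\overline Z_r$. The probability in question is at least $P(\sum_i\mathcal E_iv_i\ge0)$, and we may assume $v\ne0$.

Let $a_i=1/(1+\lambda v_i)$, where $\lambda$ is the multiplier from Section 2.2. Then $\sum_ia_iv_i=0$, and $\sum_i\phi(a_i)=-\sum_i\log a_i\le r/2$. Put $\sigma^2=\sum_i(a_i-1)^2$. From $\phi(a)\ge(a-1)^2/(2\max(a,1))$ we get $\sigma^2\le r(1+\sigma)$, so $\sigma\le r+1$.

Let $Y$ be $\sum_ia_iv_i\mathcal E_i$ scaled to unit variance. Rescaling each $\mathcal E_i$ by $a_i$ and using $1-a_i=\lambda a_iv_i$ gives

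$$P\Big(\sum_i\mathcal E_iv_i\ge0\Big)\ge e^{-r/2}\,E[e^{-\sigma Y};\,Y\ge0].$$

The variable $Y$ is log-concave with mean zero and variance one. Hence $P_0=P(Y\ge0)\ge1/e$, and its density satisfies $g(0)\ge1/8$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5). Its hazard rate is increasing, so given $Y\ge0$ it is stochastically smaller than an exponential with rate $g(0)/P_0$. The last expectation is therefore at least

$$\big(1/P_0+\sigma/g(0)\big)^{-1}\ge1/(8r+11).\qquad∎$$

Lam and Zhou (2015) compute $\overline Z_r$ from a nonconvex max-max problem. For $r\ge4p+2$, Proposition 1 and (4) identify it, on every data set, as a posterior quantile whose tail level is $e^{-r/2}$ up to factors that are polynomial in $r$ and free of $n$.

## 4 COMPARISON WITH OTHER RESAMPLING SCHEMES

Theorem 1 covers Dirichlet posteriors with positive integer parameters, such as the finite-support posterior of Lam and Zhou (2015). One repeats each support point according to its parameter and builds the EL region from the repeated list.

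Discrete resampling behaves differently. We extend the definitions of $D$ and $W$ to weights with zero entries, allowing the value $\infty$.

**Proposition 2** For any finite set $\mathcal W$ of probability vectors in $\mathbb R^n$, there is a smooth, strongly concave program with $p=1$ for which $W(w)=D(w)$ for every $w\in\mathcal W$.

*Proof.* Choose numbers $x_i$ so that the points $\theta_w=\sum_iw_ix_i$, $w\in\mathcal W$, are distinct. Let $\psi_i$ be smooth, compactly supported, and constant near each $\theta_w$. Let its value there be $1/w_i$ if $w\in\mathcal S$, and $I\{w_i=0\}$ otherwise.

For small $\eta>0$, the functions $h_i(\theta)=x_i\theta-\theta^2/2+\eta\psi_i(\theta)$ are strongly concave, and $\theta(w)=\theta_w$ on $\mathcal W$. If $w'\in\mathcal S$ has the same solution and value as $w$, then

$$\sum_iw_i'x_i=\theta_w,\qquad\sum_iw_i'\psi_i(\theta_w)=\sum_iw_i\psi_i(\theta_w).$$

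If $w$ has a zero entry, the second equation is impossible, so $W(w)=\infty$. Otherwise it reads $\sum_iw_i'/w_i=n$, which forces $\prod_iw_i'\le\prod_iw_i$. ∎

For the direct bootstrap with $n$ draws, there is thus a one-dimensional program on which $W=\infty$ with probability $1-n!/n^n$. The proposition applies equally to a Pólya urn on the data with any fixed number of draws. Neither scheme satisfies an analog of Theorem 1.

## 5 THE OPTIMALITY GAP AND CONDITIONAL VALUE-AT-RISK

For a candidate $\hat\theta\in\Theta$, the weighted optimality gap is the optimal value of (2) with $h_i(\theta)$ replaced by $h_i(\theta)-h_i(\hat\theta)$. This replacement preserves Assumption 1, so Corollary 1 and Proposition 1 apply to the EL interval for the gap. Since the data are held fixed, $\hat\theta$ may be computed from them, and may be the SAA solution itself.

For CVaR at level $\alpha\in(0,1)$, take $h(X;\theta)=-\theta-(X-\theta)^+/(1-\alpha)$. Then $p=1$ and $Z(w)=-\mathrm{CVaR}_\alpha(w)$. For a threshold $c$, put $r_c=\inf\{D(w):\mathrm{CVaR}_\alpha(w)\le c\}$. The event $\mathrm{CVaR}_\alpha(w)\le c$ implies $W\ge r_c$. Whenever $6\le r_c<\infty$, (4) therefore gives

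$$\Pi\big(\mathrm{CVaR}_\alpha(w)\le c\big)\le5\,r_c^3\,e^{-r_c/2}.$$

The corresponding bound of Baudry et al. (2021) has a prefactor of order $n$, with constants depending on the support, $\alpha$ and $c$. Theirs is the better bound when $r_c$ is proportional to $n$. The bound above depends on $r_c$ alone, so it remains informative at a fixed credibility level, for any sample size and any $\alpha$.
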